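# The Price of Position Bias for the Rooney Rule in Two-Stage Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Click logs can certify that the first stage of a recommender passes on enough relevant items from a group on average. The Rooney rule, which motivates this guarantee, asks instead for a quota on each request. We study how the shape of the position bias governs the amount of data needed to certify such a quota. Suppose rank $j$ is examined independently with probability $p_j$, and we seek the smallest threshold that yields $k$ relevant items on a target fraction of requests, with slack $\varepsilon$ in that fraction. Under mild conditions on $k$, we prove that the minimax number of logged requests is $\exp(\Theta(\Lambda))$, where

$$\Lambda=\min_{s\ge2}\Big\{s\Big(k+\ln\frac1\varepsilon\Big)+\sum_j\min\Big(w_j,\frac{w_j^2}{s}\Big)\Big\},\qquad w_j=\max\Big(0,\ln\frac1{sp_j}\Big).$$

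The constants are universal. For $n$ ranks with $p_j=1/j$ and fixed $k,\varepsilon$, the answer is $\exp(\Theta(\sqrt n\ln n))$, and adaptive re-ranking by the logger does not improve it. The case $k=1$ also determines, up to a constant in the exponent, the sample complexity of the estimation problem in lossy population recovery, in every dimension and for arbitrary coordinate-wise erasure rates.

## 1 Introduction

In a two-stage recommender system, a cheap model retrieves candidates and an expensive model ranks them. An item discarded by the first model cannot be recovered by the second. Wang and Joachims [1] therefore keep the top $t$ items of each group, and use click logs to choose a small $t$ for which the *expected* number of relevant items reaches a target. They motivate these threshold policies by the Rooney rule [2].

An expectation can hide a great deal. A group with five relevant candidates on average may have fifty on a tenth of the requests and none on the rest. If the second stage reserves $k$ slots for the group, the quantity of interest is the fraction of requests on which it can fill them with relevant items.

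Position bias affects these two quantities very differently. The experiments in [1] examine rank $j$ with probability $1/j$. Inverse propensity weighting then estimates the mean count over $n$ ranks from polynomially many requests. For the event that no item is relevant, the unbiased estimator is $\prod_j(1-c_j/p_j)$, where $c_j$ is the click at rank $j$. Its second moment can be $(n-1)!$.

In this paper, we ask how much of this cost is unavoidable, and how each rank's propensity contributes to it.

**Contributions.** We show that the formula $\Lambda$ answers the question simultaneously in the propensity profile, the quota and the slack (Theorem 4.1). For the upper bound, we construct an explicit estimator from a one-dimensional contour integral and turn it into a threshold selection rule that is valid at every sample size. For the lower bound, we prove a matrix inequality in which each rank has its own weight. The lower bound holds even if the log reveals which items were examined.

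We then evaluate the formula. For $p_j=j^{-\eta}$ and fixed $k,\varepsilon$, the logarithm of the sample complexity has order $n^\eta$ when $\eta\le1/2$, and order $\sqrt n\ln n$ when $\eta>1/2$. For equal propensities, the formula fills in a regime left uncovered by the known bounds for population recovery.

## 2 Further Related Work

The rules in [1] combine distribution-free risk control [3] with propensity-weighted estimators for additive ranking metrics [4]. We keep their threshold policies and the position-based click model [5] of their experiments, but our target is not additive.

The closest mathematical results concern *lossy population recovery* [6, 7]. There, each bit of a random $n$-bit string survives with a common probability $p$, and one estimates the probability of a given string to within $\varepsilon$. Polyanskiy, Suresh and Wu [8] show that the worst case over $n$ is $\varepsilon^{-2\max\{1,(1-p)/p\}}$ up to logarithmic factors. In that regime their result is sharper than ours. De, O'Donnell and Servedio [9] prove a lower bound of $\varepsilon^{-\Omega(1/p)}$ when $\sqrt{16\ln(1/\varepsilon)/n}\le p\le1/160$.

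Both analyses reduce to one variable by symmetrizing the coordinates, which unequal propensities do not allow. We know of no earlier matching bounds for unequal rates, for smaller $p$, or for general $k$. From these papers we borrow the duality between estimators and two-point tests. Our estimator also deforms the Möbius map used in their three-lines arguments.

Our formula echoes results on approximate degree. The $k$-threshold function has $\varepsilon$-approximate degree of order $\sqrt{n(k+\ln(1/\varepsilon))}$ in the nontrivial range [10, 11], and unequal costs in search combine in Euclidean norm [12, 13]. The commutator in our lower bound is adapted from the proof by Aaronson et al. [14] that spectral sensitivity bounds approximate degree from below. Our estimators have no degree restriction, so Proposition 4.5 takes the place of that hypothesis. The use of blocks to bound Rademacher tails is due to Montgomery-Smith [15].

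## 3 Quotas in the First Stage

Fix one group. Several groups can be treated separately, with the failure probability divided among them. For each request, the first-stage model orders the group's items. Let $r\in\{0,1\}^n$ be the relevances of the top $n$, where $n$ is the largest threshold considered, and write $|r|=\sum_jr_j$. Requests are i.i.d., and the law of $r$ is arbitrary.

**Assumption 3.1.** The log records clicks $c_j=o_jr_j$. The examination indicators $o_j\sim\mathrm{Bernoulli}(p_j)$ are independent of each other and of the request, and the propensities $p_j\in(0,1]$ are known.

Unlike the mean, a quota requires an assumption on the joint law of the $o_j$. If two ranks are never examined together, then "both or neither relevant, with equal probability" and "exactly one relevant, chosen uniformly" produce the same click law. At the other extreme, suppose users scan down to a random depth. Weighting the $k$-th click by its inverse propensity then solves the problem with an estimator bounded by $1/p_n$.

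For a quota $k$, define the *coverage* of threshold $t$ by

$$W(t)=\Pr(r_1+\dots+r_t\ge k).$$

A selection rule outputs $\hat t\in\{1,\dots,n+1\}$, where $n+1$ means that it certifies no threshold. We set $W(0)=0$ and $W(n+1)=1$. Given a target $\beta$ and a slack $\varepsilon$, the rule *succeeds* if

$$W(\hat t)\ge\beta\qquad\text{and}\qquad W(\hat t-1)<\beta+\varepsilon .$$

The first condition is fairness. The second is near-optimality: no smaller threshold clears the target by $\varepsilon$. Let $m^\star$ be the least number of logged requests with which some, possibly randomized, rule succeeds with probability at least $3/4$ for every request distribution.

**Assumption 3.2.** We have $1\le k\le n/2$, $\;1/2\le\beta<1$ and $0<\varepsilon\le(1-\beta)/3$. At least $k-1$ of the propensities are at most $1/2$.

The last condition is vacuous for $k=1$. For large $k$ it excludes nearly complete logs, for which the size of the quota need not matter.

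## 4 Threshold Selection and Its Sample Complexity

In this section, we state the main theorem, construct a rule that attains it, and prove that no rule does better. Write $\ell=\ln(1/\varepsilon)$ and $a=k+\ell$, and define

$$w_j(s)=\max\Big(0,\ln\frac1{sp_j}\Big),\qquad \Phi(s)=\sum_{j=1}^n\min\Big(w_j(s),\frac{w_j(s)^2}{s}\Big),\qquad \Lambda=\min_{s\ge2}\{sa+\Phi(s)\}.$$

The function $\Phi$ is continuous and nonincreasing on $(0,\infty)$.

**Theorem 4.1.** *There are universal constants $C_1,C_2>0$ such that, under Assumptions 3.1 and 3.2,*

$$C_1\Lambda\le\ln m^\star\le C_2\Lambda .$$

*The same bounds hold if the rule also observes the examination indicators.*

The parameter $s$ separates well-observed ranks from poorly observed ones. All ranks with propensity at least $1/s$ together cost $sa$, however many there are. Each remaining rank pays according to the logarithm of its shortfall.

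### 4.1 Estimating Coverage from Clicks

The upper bound rests on the following estimator, constructed in Appendix A.

**Proposition 4.2.** *Let $M=e^{168\Lambda}$. There is a function $g:\{0,1\}^n\to\mathbb R$ such that, for all $r$ and $c$,*

$$\big|\mathbb E[g(c)\mid r]-\mathbf 1\{|r|<k\}\big|\le\varepsilon/4,\qquad |g(c)|\le M\,(2/3)^{|c|}.$$

Let $c^{\le t}$ be $c$ with all clicks after rank $t$ removed. This is the click vector of the similarly truncated relevance vector. Hence $1-g(c^{\le t})$ estimates $W(t)$ with bias at most $\varepsilon/4$, for every $t$.

The path $t\mapsto g(c^{\le t})$ changes only at clicks. By the geometric decay of $g$, its total variation is at most $5M$. We can therefore write

$$g(c^{\le t})=g(0)+5M\big(K_c^+(t)-K_c^-(t)\big),$$

where $K_c^\pm$ are nondecreasing, take values in $[0,1]$ and vanish at $t=0$. This representation lets us avoid a union bound over thresholds.

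### 4.2 A Threshold Selection Rule

**Algorithm 1** (input: $m$ click vectors and a failure probability $\alpha$).

1. For each click vector $c$, draw $\tau^\pm\in\{1,\dots,n+1\}$ with $\Pr(\tau^\pm\le t\mid c)=K_c^\pm(t)$ for $t\le n$. Let $\hat K^\pm$ be the two empirical distribution functions.
2. With $\delta_m=10M\sqrt{\ln(4/\alpha)/(2m)}$, set
$$\hat W^-(t)=1-g(0)-5M\big(\hat K^+(t)-\hat K^-(t)\big)-\varepsilon/4-\delta_m .$$
3. Return the smallest $t\in\{1,\dots,n\}$ with $\hat W^-(t)\ge\beta$, or $n+1$ if there is none.

**Theorem 4.3.** *For every $m$, with probability at least $1-\alpha$, Algorithm 1 satisfies $W(\hat t)\ge\beta$ and $W(\hat t-1)<\beta+\varepsilon/2+2\delta_m$. In particular, it succeeds with that probability once $m\ge800M^2\varepsilon^{-2}\ln(4/\alpha)$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the empirical distribution function of $m$ i.i.d. variables is uniformly within $x$ of the true one, except with probability at most $2e^{-2mx^2}$. Apply this to $\hat K^+$ and $\hat K^-$ with $x=\delta_m/(10M)$. With probability at least $1-\alpha$,

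$$W(t)-\varepsilon/2-2\delta_m\le\hat W^-(t)\le W(t)\qquad\text{for all }t\le n .$$

Both claims follow from the definition of $\hat t$. ∎

Since $\Lambda\ge2(1+\ell)$, this proves the upper bound in Theorem 4.1.

### 4.3 A Matching Lower Bound

We now let the rule see the examination indicators, which can only help it. An observation is then a string $y\in\{0,1,?\}^n$ that shows $r_j$ at the examined ranks. The proof has three ingredients, established in Appendices B–D. The first extracts bounded estimators from any successful rule.

**Proposition 4.4.** *Suppose a rule using $m$ requests succeeds with probability at least $3/4$ for every distribution. Then $m\ge1/(4\varepsilon)$, and the following hold.*

*(a) Some $g$ with $|g|\le4m$ satisfies $|\mathbb E[g(y)\mid r]-\mathbf 1\{|r|<k\}|\le1/4$ for all $r$.*

*(b) On any set of $n-k+1$ ranks, some $g$ with $|g|\le4m$ satisfies $|\mathbb E[g(y)\mid r]-\mathbf 1\{r=0\}|\le\varepsilon$ for all $r$ on those ranks.*

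We identify a function $F(r)$ with the diagonal matrix indexed by relevance vectors. Let $X_j$ be the permutation matrix that flips bit $j$. For weights $v_j\ge0$, put

$$H=\tfrac12\sum_jv_jX_j .$$

Matrix norms are operator norms. The second ingredient limits how much the conditional mean of a bounded estimator can grow under conjugation by $e^H$.

**Proposition 4.5.** *Let $F(r)=\mathbb E[g(y)\mid r]$, and suppose $v_j=0$ whenever $p_j>1/2$. Then*

$$\|e^{\pm H}Fe^{\mp H}\|\le\|g\|_\infty\,e^{V},\qquad V=2\sum_jp_j(\cosh v_j-1).$$

The third shows that an approximation to a quota must grow. For a partition of the ranks into nonempty blocks $J$, let $\Gamma=\sum_J\|v_J\|_2$, where $v_J$ is the restriction of $v$ to $J$.

**Proposition 4.6.** *Let $F$ be real and diagonal, with $\|e^{\pm H}Fe^{\mp H}\|\le e^\rho$ for some $\rho\ge1$.*

*(a) If $|F(r)-\mathbf 1\{|r|<k\}|\le1/4$ for all $r$ and there are exactly $2k$ blocks, then $\rho\ge\Gamma/28$.*

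*(b) If $|F(r)-\mathbf 1\{r=0\}|\le\varepsilon$ for all $r$, $\ell\ge4$, and there are at most $\ell/4$ blocks, then $\rho\ge\Gamma/2-\ell$.*

It remains to choose the weights and the blocks.

*Proof of the lower bound in Theorem 4.1.* Let $m=m^\star$. Since $m\ge1/(4\varepsilon)$ and $\varepsilon\le1/6$, we have $m\ge2$ and $\ell\le5\ln m$. It thus suffices to prove $\Lambda=O(\ln(4m)+\ell)$.

Set $b=k$ if $\ell<4k$, and $b=\lfloor\ell/4\rfloor$ otherwise. In both cases $b$ is a positive integer with $b\le a\le9b$. Let $\Phi'$ be the part of $\Phi$ contributed by the $n-k+1$ ranks of smallest propensity. These are the largest terms, so $\Phi\le2\Phi'$. Put $\theta=1/80$.

*Case 1: $\Phi'(2)\ge2b$.* Choose $s\ge2$ with $\Phi'(s)=sb$. Then $\Lambda\le11sb$. Let $v_j=\theta w_j(s)$ on the chosen ranks and $v_j=0$ elsewhere. If $v_j>0$, then $p_j=e^{-w_j}/s\le1/2$ and

$$2p_j(\cosh v_j-1)\le2p_j\theta^2(\cosh w_j-1)=\frac{\theta^2(1-e^{-w_j})^2}{s}\le\theta^2\min\Big(w_j,\frac{w_j^2}s\Big).$$

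Hence $V\le\theta^2sb$.

Give each chosen rank the mass $\min(x_j,x_j^2)$, where $x_j=w_j/s$. The total mass is $b$. Make each rank with $x_j\ge1$ a singleton block. Pack the other ranks of positive mass greedily into blocks of mass in $[1,2)$, leaving at most one block of mass in $(0,1)$. Since $b$ is an integer, there are at most $b$ blocks. In each block, $\|x_J\|_2$ is at least the mass divided by $\sqrt2$. Therefore $\Gamma\ge\theta sb/\sqrt2$.

Ranks of weight zero can be added to any block. If $\ell<4k$, split the blocks until there are exactly $2k$, which cannot decrease $\Gamma$, and use part (a) of Propositions 4.4 and 4.6. Otherwise use part (b) on the chosen ranks. By Proposition 4.5 we may take $\rho=\ln(4m)+V$. In either case,

$$\ln(4m)+\ell\ge\frac\Gamma{28}-V\ge\Big(\frac\theta{40}-\theta^2\Big)sb=\frac{sb}{6400}\ge\frac{\Lambda}{70400}.$$

*Case 2: $\Phi'(2)<2b$.* Now $\Lambda\le2a+4b\le6(k+\ell)$. Give weight $\theta$ to $k-1$ ranks with $p_j\le1/2$, and weight zero to the rest. Take a partition into $2k$ blocks that separates those ranks. Then $\Gamma=\theta(k-1)$ and $V\le\theta^2(k-1)$. Part (a) gives $\ln(4m)\ge(k-1)/6400$, which completes the proof. ∎

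## 5 Evaluating the Formula

We now apply Theorem 4.1 to specific logs. We write $\asymp$ for equality up to constant factors.

### 5.1 What does the formula give for population recovery?

**Corollary 5.1.** *Let $n\ge2$ and $\varepsilon\le1/6$, and let bit $j$ of each sample survive independently with probability $p_j$. Estimating the probability of a given string to within $\varepsilon$, with confidence $3/4$, takes $\exp(\Theta(\Lambda))$ samples, where $\Lambda$ is evaluated at $k=1$.*

*Proof.* After flipping coordinates, the given string is $0$. Treat surviving ones as clicks, and apply Proposition 4.2 and Hoeffding's inequality. For the lower bound, Appendix B shows that the conclusions of Proposition 4.4 also hold for such estimators. The proof above uses nothing else about the rule. ∎

**Corollary 5.2.** *If all $p_j=p$ and $a\le n$, then*

$$\Lambda\asymp\sqrt{na}\,\ln\Big(1+\frac1p\sqrt{\frac an}\Big).$$

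*Proof.* Let $x=\sqrt{a/n}/p$. Define $w$ by $we^w=x$, and put $s_0=w\sqrt{n/a}$. Then $w_j(s_0)=w$ and $\Phi(s_0)=s_0a$. Since $\Phi$ is nonincreasing, $\Lambda\asymp a\max(s_0,2)$. Finally, $\frac12\ln(1+x)\le w\le\ln(1+x)$, which also gives $s_0\ge\frac12\ln2$. ∎

For $p\ge\sqrt{a/n}$ this is of order $a/p$, in agreement with [8, 9] at $k=1$. Below that point, the dependence on $1/p$ changes from linear to logarithmic.

Unequal rates cannot in general be reduced to a single rate. Take $p_j=\exp(-n/\sqrt j)$ with $k,\varepsilon$ fixed. Then $\Phi(s)\asymp s$ at $s=n\sqrt{\ln n}$, so $\Lambda\asymp n\sqrt{\ln n}$. Keeping any subset of the ranks and raising their propensities to a common value gives only $O(n)$.

### 5.2 How does the data requirement depend on the steepness of the bias?

**Corollary 5.3.** *Let $p_j=j^{-\eta}$ with $\eta>0$, and let $a\le n$. Under Assumption 3.2, with constants depending only on $\eta$,*

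$$\ln m^\star\asymp\sqrt{na}\,\ln\big(1+\sqrt a\,n^{\eta-1/2}\big).$$

*In particular, $\ln m^\star\asymp\sqrt{n(k+\ln(1/\varepsilon))}\,\ln n$ for $p_j=1/j$.*

*Proof.* Every propensity is at least $n^{-\eta}$, and at least half are at most $(2/n)^\eta$. Compare $\Phi$ with the two corresponding constant profiles and apply Corollary 5.2. ∎

For fixed $k$ and $\varepsilon$, the order is $n^\eta$ up to $\eta=1/2$. For every steeper power law it is $\sqrt n\ln n$.

### 5.3 Can a better logging policy help?

One might hope to escape this cost by rotating rarely seen items into the top slots. For the bias used in [1], this does not work.

**Proposition 5.4.** *Suppose slot $j$ is examined independently with probability $1/j$, Assumption 3.2 holds, and $a\le n$. Allow the logger to assign the $n$ items to the $n$ slots in any order, depending on all earlier observations. Success with probability $3/4$ for every distribution still requires $\exp(\Omega(\sqrt{na}\ln n))$ requests.*

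The proof is in Appendix E.

## 6 Conclusion

We determined, up to a universal constant in the exponent, how many logged requests are needed to certify a quota of relevant candidates under a given position bias. When propensities are inversely proportional to rank, a guarantee on the mean needs polynomially many requests. The Rooney rule needs $\exp(\Theta(\sqrt n\ln n))$. The constants in our proofs are large, and we do not propose Algorithm 1 for deployment. The lower bound shows that certifying quotas for long candidate lists requires more information, such as relevance labels for whole candidate sets or assumptions on the relevance distribution.

## A Proof of Proposition 4.2

Fix the minimizing $s\ge2$ in $\Lambda$. Put $\lambda_j=w_j(s)/(4s)$ and $\sigma=8s-1$.

**Step 1: one factor per rank.** Define

$$A_j(z)=\frac{\cosh(\lambda_j(z-1)/2)}{\cosh(\lambda_j(z+1)/2)},\qquad B_j(z)=\frac{\sinh(\lambda_j(z-1)/2)}{\sinh(\lambda_j(z+1)/2)}.$$

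When $\lambda_j=0$, use the limits $A_j=1$ and $B_j=(z-1)/(z+1)$. These functions are analytic on $\operatorname{Re}z>-1$. The identities

$$|\cosh(x+iy)|^2=\sinh^2x+\cos^2y,\qquad|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$$

give $|A_j|,|B_j|\le1$ on $\operatorname{Re}z\ge0$. Moreover,

$$A_j(1)=\frac1{\cosh\lambda_j},\qquad B_j(1)=0,\qquad A_j-B_j=\frac{2\sinh\lambda_j}{\sinh(\lambda_j(z+1))}.$$

We have $\sinh(8s\lambda_j)=2\sinh(4s\lambda_j)\cosh(4s\lambda_j)\ge4se^{w_j}\sinh\lambda_j$. Hence, on $\operatorname{Re}z=\sigma$,

$$|A_j-B_j|\le\frac{e^{-w_j}}{2s}\le\frac{p_j}2 .$$

This also holds when $\lambda_j=0$, where $A_j-B_j=2/(z+1)$. Now set

$$G_j(0,z)=A_j(z),\qquad G_j(1,z)=-\frac{1-p_j}{p_j}\big(A_j(z)-B_j(z)\big).$$

On $\operatorname{Re}z=\sigma$ we have $|G_j(c_j,z)|\le2^{-c_j}$. The conditional mean of $G_j(c_j,z)$ is $A_j(z)$ if $r_j=0$, and $(1-p_j)B_j(z)$ if $r_j=1$.

**Step 2: detecting that no item is relevant.** For $d>0$, let $\kappa=\prod_j\cosh\lambda_j$ and $L=d+\ln\kappa$, and define

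$$g_d(c)=\frac{\kappa}{2\pi i}\int_{\operatorname{Re}z=\sigma}\frac{2e^{L(z-1)}}{z^2-1}\prod_jG_j(c_j,z)\,dz .$$

This is real by conjugate symmetry. On both lines $\operatorname{Re}z=\sigma$ and $\operatorname{Re}z=0$, we have $|z^2-1|\ge1+(\operatorname{Im}z)^2$. Using $\ln\cosh x\le\min(x,x^2/2)$, we obtain

$$|g_d(c)|\le\kappa e^{L(\sigma-1)}2^{-|c|}\le e^{8sL}\,2^{-|c|}\le e^{8sd+2\Phi(s)}\,2^{-|c|}.$$

Take the conditional expectation inside the integral. By independence, the product becomes

$$\prod_{j:\,r_j=0}A_j(z)\prod_{j:\,r_j=1}(1-p_j)B_j(z).$$

It has modulus at most $1$ on $\operatorname{Re}z\ge0$, and equals $\mathbf 1\{r=0\}/\kappa$ at $z=1$. Move the contour to $\operatorname{Re}z=0$, which the quadratic decay of the integrand permits. The pole at $z=1$ contributes $\mathbf 1\{r=0\}$, and the new line contributes at most $\kappa e^{-L}$ in modulus. Thus

$$\big|\mathbb E[g_d(c)\mid r]-\mathbf 1\{r=0\}\big|\le e^{-d}.$$

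**Step 3: general quotas.** Let $h_u(c)$ be the mean of $g_d$ after each click of $c$ is deleted independently with probability $u$. In law, this is the same as deleting each relevant item with probability $u$ before examination. Hence

$$\big|\mathbb E[h_u(c)\mid r]-u^{|r|}\big|\le e^{-d},\qquad|h_u(c)|\le e^{8sd+2\Phi(s)}\Big(\frac{1+u}2\Big)^{|c|},$$

with the convention $0^0=1$.

Let $D=4k+\lceil\ln(8/\varepsilon)\rceil$, which is at most $4a$ because $\ell\ge\ln6$. Take the nodes $u_i=e^{-4}i/D$ for $i=0,\dots,D$. Let $\omega_i$ be the sum of the coefficients of degree less than $k$ in the $i$-th Lagrange basis polynomial for these nodes. Interpolation reproduces $u^N$ for $N\le D$, so

$$\sum_i\omega_iu_i^N=\mathbf 1\{N<k\}\qquad(0\le N\le D).$$

In the variable $e^4u$, the absolute coefficients of the $i$-th basis polynomial sum to at most $2^DD^D/(i!(D-i)!)$. These bounds sum over $i$ to at most $(4e)^D\le e^{3D}$. Therefore $\sum_i|\omega_i|\le e^{4k+3D}\le e^{4D}$. For $N>D$, it follows that $|\sum_i\omega_iu_i^N|\le e^{4k-D}\le\varepsilon/8$.

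Finally, take $d=5D$ and $g=\sum_i\omega_ih_{u_i}$. The bias is at most $\varepsilon/8+e^{4D-5D}\le\varepsilon/4$, and

$$|g(c)|\le e^{42sD+2\Phi(s)}(2/3)^{|c|}\le e^{168\Lambda}(2/3)^{|c|}.\qquad∎$$

## B Proof of Proposition 4.4

All distributions in this proof use a single query. If $W(n)<\beta$, the rule outputs $n+1$ with probability at least $3/4$. If $W(n)\ge\beta+\varepsilon$, it does so with probability at most $1/4$. For any two such distributions, the laws of one observation must therefore be at total variation distance at least $1/(2m)$. Mixtures of the all-zero and all-one vectors with $W(n)=\beta\pm\varepsilon$ give $m\ge1/(4\varepsilon)$.

Let $f(r)=\mathbf 1\{|r|<k\}$. For (a), let $\mathcal X=\{0,1\}^n$ and $\xi=1/4$. For (b), let $\mathcal X$ consist of the vectors that equal $1$ on the $k-1$ omitted ranks, and let $\xi=\varepsilon$.

Write $T\mu$ for the image of a signed measure $\mu$ on $\mathcal X$ under the observation channel. Linear programming duality gives

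$$\min_{\gamma\in\mathbb R,\ \|g\|_\infty\le m}\ \max_{r\in\mathcal X}\big|f(r)-\gamma-\mathbb E[g\mid r]\big|=\max_{\|\mu\|_1\le1,\ \mu(\mathcal X)=0}\big\{\mu(f)-m\|T\mu\|_1\big\}.\tag{1}$$

Suppose this value is at most $\xi$. Then $|\gamma|\le m+5/4$ at the optimum, so $\gamma+g$ is bounded by $4m$ and is the required estimator. In (b), we also average it over the observations at the omitted ranks.

Suppose instead that the value exceeds $\xi$. By homogeneity, a maximizer has the form $\mu=(P_1-P_0)/2$ for probability measures with disjoint supports. They satisfy

$$P_1(f)-P_0(f)>2\xi,\qquad\mathrm{TV}(TP_0,TP_1)<1/(2m).$$

Let $\zeta=\varepsilon/(2\xi)\le1/2$ and $Q_i=\zeta P_i+(1-\zeta)P_2$. We choose $P_2$, a mixture of the all-zero and all-one vectors, so that $Q_0(f)=1-\beta-\varepsilon$. Since $1-\beta-\varepsilon\le1-\zeta$, this is possible provided $\zeta P_0(f)\le1-\beta-\varepsilon$.

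- In (a), this holds because $\zeta=2\varepsilon\le1-\beta-\varepsilon$.
- In (b), $f$ is the indicator of a single point of $\mathcal X$. That point lies in the support of $P_1$, so $P_0(f)=0$.

Thus $W(n)=\beta+\varepsilon$ under $Q_0$ and $W(n)<\beta$ under $Q_1$, while $\mathrm{TV}(TQ_0,TQ_1)<1/(2m)$. This contradicts the first paragraph.

For Corollary 5.1, note that an $\varepsilon$-accurate estimator distinguishes any two laws whose means of $f$ differ by more than $2\varepsilon$. This again gives $m\ge1/(4\varepsilon)$, and it rules out the pair $P_0,P_1$ directly. ∎

## C Proof of Proposition 4.5

Let $\Pi_0,\Pi_1$ be the coordinate projections on $\mathbb C^2$, and let $X$ swap the two coordinates. Then

$$F=\sum_yg(y)\bigotimes_jE_j(y_j),\qquad E_j(0)=p_j\Pi_0,\quad E_j(1)=p_j\Pi_1,\quad E_j(?)=(1-p_j)I .$$

Conjugation by $e^{\pm H}$ conjugates the $j$-th factor by $S=e^{\pm v_jX/2}$. Consider a rank with $p=p_j\le1/2$, and the following four pairs $(L,R)$:

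$$(\sqrt p\,S\Pi_0,\ \sqrt p\,\Pi_0S^{-1}),\qquad(\sqrt p\,S\Pi_1,\ \sqrt p\,\Pi_1S^{-1}),$$

$$(\sqrt p\,S^{-1},\ \sqrt p\,S),\qquad(\sqrt{1-2p}\,I,\ \sqrt{1-2p}\,I).$$

The first two products $LR$ are the conjugates of $E_j(0)$ and $E_j(1)$. The last two sum to $E_j(?)$, which is its own conjugate. The third pair cancels the first-order growth of the first two:

$$\sum LL^*=\sum R^*R=p(S^2+S^{-2})+(1-2p)I=\big(1+2p(\cosh v_j-1)\big)I .$$

For a rank with $p_j>1/2$ we have $S=I$. There we take $L=R=E_j(y_j)^{1/2}$, and both sums equal $I$.

Taking tensor products gives $e^{\pm H}Fe^{\mp H}=\sum_\nu g_\nu L_\nu R_\nu$, where $|g_\nu|\le\|g\|_\infty$ and both $\sum L_\nu L_\nu^*$ and $\sum R_\nu^*R_\nu$ are at most $e^VI$. For unit vectors $x,x'$, the Cauchy–Schwarz inequality yields

$$\Big|\sum_\nu g_\nu\langle L_\nu^*x,R_\nu x'\rangle\Big|\le\|g\|_\infty\Big(\sum_\nu\|L_\nu^*x\|^2\Big)^{1/2}\Big(\sum_\nu\|R_\nu x'\|^2\Big)^{1/2}\le\|g\|_\infty e^V.\qquad∎$$

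## D Proof of Proposition 4.6

**(a)** For each block $J$, let $e_J$ be the unit vector supported on the strings with exactly one $1$ in $J$, with entries $v_j/\|v_J\|_2$. If $v_J=0$, take any nonnegative unit vector on those strings.

For a set $\mathcal S$ of blocks, let $e_{\mathcal S}$ be the tensor product of $e_J$ for $J\in\mathcal S$ with the all-zero string on the other blocks. These vectors are orthonormal. For $J\notin\mathcal S$, we have $\langle e_{\mathcal S\cup\{J\}},He_{\mathcal S}\rangle=\|v_J\|_2/2$.

Let $x$ and $x'$ be the normalized sums of the $e_{\mathcal S}$ over $|\mathcal S|=k$ and $|\mathcal S|=k-1$, respectively. Then

$$\langle x,Hx'\rangle=\frac\Gamma2\cdot\frac{\binom{2k-1}{k-1}}{\sqrt{\binom{2k}k\binom{2k}{k-1}}}\ge\frac\Gamma4 .$$

The $(r,r')$ entry of $HF-FH$ is $H_{rr'}(F(r')-F(r))$. When $|r|=k$ and $|r'|=k-1$, it is at least $H_{rr'}/2$. Since $x$ and $x'$ are nonnegative, the entire function $\varphi(z)=\langle x,e^{zH}Fe^{-zH}x'\rangle$ satisfies $\varphi'(0)\ge\Gamma/8$.

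The matrices $e^{itH}$ are unitary for real $t$. Hence $\varphi$ is bounded on $|\operatorname{Re}z|\le1$, with $|\varphi|\le5/4$ on $\operatorname{Re}z=0$ and $|\varphi|\le e^\rho$ on $\operatorname{Re}z=\pm1$. The three-lines theorem gives $|\varphi(z)|\le\frac54e^{\rho|\operatorname{Re}z|}$ in this strip. Cauchy's estimate on the circle of radius $1/\rho$ gives $|\varphi'(0)|\le\frac{5e}4\rho$. Thus $\rho\ge\Gamma/(10e)\ge\Gamma/28$.

**(b)** Let $e_0$ be the basis vector of the all-zero string. The matrix $H$ has an orthonormal eigenbasis indexed by signs $\chi_j\in\{\pm1\}$, with eigenvalues $\frac12\sum_j\chi_jv_j$. All of these eigenvectors have the same overlap with $e_0$.

Take the signs uniformly at random. The block sum $Y_J=\sum_{j\in J}\chi_jv_j$ satisfies $\mathbb EY_J^4\le3(\mathbb EY_J^2)^2$. By the Paley–Zygmund inequality and symmetry, $\Pr(Y_J\ge\|v_J\|_2/2)\ge3/32$. The blocks are independent and $\ell\ge4$, so

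$$q:=\Pr\Big(\tfrac12\sum_j\chi_jv_j\ge\Gamma/4\Big)\ge(3/32)^{\ell/4}\ge2\varepsilon .$$

Let $x$ and $x'$ be the normalized projections of $e_0$ onto the eigenvalues $\ge\Gamma/4$ and $\le-\Gamma/4$, respectively. Both have overlap $\sqrt q$ with $e_0$. Since $\|F-e_0e_0^*\|\le\varepsilon$,

$$\varepsilon\le q-\varepsilon\le\langle x,Fx'\rangle=\big\langle e^{-H}x,\ (e^HFe^{-H})\,e^Hx'\big\rangle\le e^{\rho-\Gamma/2}.$$

Taking logarithms completes the proof. ∎

## E Proof of Proposition 5.4

Let $T_\pi$ and $\mathbb E_\pi$ refer to the observation channel under the ranking $\pi$. In (1), replace $\mathbb E[g\mid r]$ by $\sum_\pi\mathbb E_\pi[g_\pi\mid r]$, subject to $\sum_\pi\|g_\pi\|_\infty\le m$. The dual penalty becomes $m\max_\pi\|T_\pi\mu\|_1$.

Two adaptive experiments can be coupled request by request. Their transcripts then differ with probability at most $m\max_\pi\mathrm{TV}(T_\pi Q_0,T_\pi Q_1)$. The argument of Appendix B therefore applies unchanged. It gives $m\ge1/(4\varepsilon)$, together with approximations as in (a) and (b) of the form

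$$F=\gamma+\sum_\pi\mathbb E_\pi[g_\pi\mid r],\qquad|\gamma|+\sum_\pi\|g_\pi\|_\infty\le4m .$$

Give weight $v=\frac14\ln n$ to $n-k+1$ of the items and weight zero to the rest. In the notation of Appendix C, each conjugated projection has norm at most $\|S\|\,\|S^{-1}\|\le e^v$. The triangle inequality, applied to each ranking, gives

$$\|e^{\pm H}Fe^{\mp H}\|\le4m\prod_{j=1}^n\Big(1+\frac{2e^v}j\Big)\le4m\exp\big(2n^{1/4}(1+\ln n)\big).$$

Choose $b$ as in Section 4.3, so that $a/9\le b\le n/2$. Divide the weighted items into $b$ blocks of nearly equal size. Each block has at least $n/(4b)$ items, so $\Gamma\ge v\sqrt{nb}/2$. Applying Proposition 4.6 as in Case 1 yields

$$\ln(4m)+\ell\ge\frac{\sqrt{nb}\,\ln n}{224}-2n^{1/4}(1+\ln n).$$

Since $\ell\le5\ln m$, this proves the claim for all $n$ above an absolute constant. For smaller $n$, it follows from $m\ge2$. ∎
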